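\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\epsilon}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\out}{\mathrm{out}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\begin{document}

\title{Nearly Tight Query Bounds for Approximately Testing $r$-Robustness under a Minimum In-Degree Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yi, Wang, He, Patterson, and Johansson gave an algorithm that separates $(r+\eps n)$-robust digraphs from digraphs that are not $r$-robust, provided that all $n$ vertices have in-degree greater than $2r+\eps n$. It samples $\tilde O(\eps^{-2})$ vertices but reads every edge. We determine how much of the digraph has to be read. Under the same assumption, with two-sided error, $\eps$ below an absolute constant, and $r$ chosen in the worst case, the number of adjacency queries needed is
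\[
\min\{\,n^2,\ \eps^{-5}+n\eps^{-2},\ \eps^{-6}\,\}
\]
up to a factor $O(\ln^2(1/\eps))$. The lower bound is unconditional. It holds at $r=\lfloor n/10\rfloor+1$, for adaptive algorithms, and for undirected graphs. In particular, a constant fraction of all vertex pairs must be read whenever the additive error is $O(n^{3/5})$, and the exponent $3/5$ is sharp. In the same setting the queries must involve $\Omega(\min\{n,\eps^{-4}\})$ distinct vertices, which is tight up to one logarithm.
\end{abstract}

\section{Introduction}
In resilient consensus, agents protect themselves against adversaries by discarding the most extreme values they receive. Whether enough information survives this filtering depends on the network. The standard condition on the network is $r$-robustness~\cite{LZKS13}, so a designer needs a way to check it.

The exact question is coNP-complete~\cite{ZFS15}, and exact methods rely on enumeration~\cite{LK13} or integer programming~\cite{UP20}. Yi et al.~\cite{YWHPJ22} showed that an additive error $\Delta=\eps n$ changes the picture. For a digraph with $m$ edges and minimum in-degree above $2r+\Delta$, they test robustness in time $\exp(\tilde O(\eps^{-2}))\cdot m$. Their algorithm extends every partition of a small random sample to the whole digraph, and then checks the result against all edges.

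For related problems, the pass over all edges can be dropped~\cite{GGR98}. Bender and Krauthgamer~\cite{BK26} recently proved that the subgraph induced by $O(\eps^{-2})$ random vertices determines the maximum cut to within $\eps n^2$, so $O(\eps^{-4})$ queries suffice. A lower bound of order $n\eps^{-2}$ is known for the different task of outputting such a cut~\cite{Yar14}. One may therefore hope that the sample in~\cite{YWHPJ22} already determines the answer. We are not aware of any earlier query lower bound for robustness.

This paper shows that the sample does not suffice, and finds the true cost up to logarithms. Let
\begin{equation}\label{eq:Phi}
\Phi(n,\eps)=\min\{n^2,\ \eps^{-5}+n\eps^{-2},\ \eps^{-6}\}.
\end{equation}
Under the degree assumption, for small $\eps$ and $r=\lfloor n/10\rfloor+1$, every tester makes $\Omega(\Phi)$ adjacency queries, and these involve $\Omega(\min\{n,\eps^{-4}\})$ vertices (Theorem~\ref{thm:lower}). Under the same assumption, $O(\Phi\ln^2(2/\eps))$ non-adaptive queries suffice for every $r$, if two-sided error is allowed (Theorem~\ref{thm:upper}). There are four regimes:
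\begin{center}
\begin{tabular}{c|cccc}
error $\Delta$ & up to $n^{3/5}$ & $n^{3/5}$ to $n^{2/3}$ & $n^{2/3}$ to $n^{3/4}$ & above $n^{3/4}$\\ \hline
order of $\Phi$ & $n^2$ & $\eps^{-5}$ & $n\eps^{-2}$ & $\eps^{-6}$
\end{tabular}
\end{center}

The lower bound embeds a system of parity equations into the robustness of a dense graph. Using sparse equations whose small subsystems are independent is an idea of Bogdanov, Obata, and Trevisan~\cite{BOT02}. We store the variables in a bipartite threshold network, similar to an associative memory~\cite{Kos88}. Random threshold networks are known to have exponentially many stable states~\cite{TE80}, and stability with a margin is studied in~\cite{MSS24}. We need a version in which many coordinates can be prescribed freely, and we prove it directly. Our algorithm combines the sampling rule of~\cite{YWHPJ22} with the implicit evaluation of partitions from~\cite{GGR98}.

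\subsubsection*{Outline}
Sections~\ref{sec:prel} and~\ref{sec:problem} fix the definitions and the model. Section~\ref{sec:constr} builds the hard instances, and Section~\ref{sec:analysis} derives the lower bound. Section~\ref{sec:alg} gives the algorithm. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the results. The proofs of the lemmas and of the algorithm's guarantee are in the appendix.

\section{Preliminaries}\label{sec:prel}
\subsection{Concepts and Notations}
Let $G=(V,E)$ be a simple digraph on $n$ vertices, and let $\N_v$ be the set of in-neighbors of $v$. An undirected graph is identified with a symmetric digraph. We write $[d]=\{1,\dots,d\}$, and $x\pm\lambda$ for a number within $\lambda$ of $x$. The Kullback--Leibler divergence $\KL$ uses natural logarithms.

\begin{definition}[\cite{LZKS13}]
A nonempty set $S\subseteq V$ is \emph{$r$-reachable} if $|\N_v\setminus S|\ge r$ for some $v\in S$. The digraph is \emph{$r$-robust} if, among any two disjoint nonempty sets, at least one is $r$-reachable.
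\end{definition}

We call a nonempty set \emph{$k$-closed} if it is not $(k+1)$-reachable. Thus $G$ fails to be $r$-robust exactly when it has two disjoint $(r-1)$-closed sets.

\subsection{The Minimum In-Degree}
We work under the hypothesis of the main theorem of~\cite{YWHPJ22}.

\begin{assumption}\label{as:deg}
Every vertex has in-degree greater than $2r+\Delta$.
\end{assumption}

\section{Problem Formulation}\label{sec:problem}
An algorithm knows $V$ and learns about $E$ through \emph{queries} of the form ``is $u\in\N_v$?''. Such a query \emph{touches} $u$ and $v$.

\begin{problem}\label{prob}
Let $r,\Delta\ge1$ be integers, and let $\eps=\Delta/n$. Given query access to a digraph satisfying Assumption~\ref{as:deg}, accept with probability at least $2/3$ if it is $(r+\Delta)$-robust, and reject with probability at least $2/3$ if it is not $r$-robust.
\end{problem}

A \emph{tester} is a randomized algorithm for Problem~\ref{prob}. It may choose its queries adaptively and may use unlimited computation. Queries and touched vertices are counted in the worst case.

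\section{Construction}\label{sec:constr}
Throughout the construction,
\[
k=\lfloor n/10\rfloor,\qquad r=k+1,\qquad n^{3/5}\le\Delta\le\eps_0n,\qquad K=2^{15},\qquad \alpha=(90K)^{-2}.
\]
Smaller values of $\Delta$ are treated in the proof of Theorem~\ref{thm:lower}. We build two families of undirected graphs, with the parameter
\[
d=\big\lfloor c_0\min\{\eps^{-2},\eps^2n\}\big\rfloor\ \text{ in Family I},\qquad d=\lfloor c_0\eps^{-2}\rfloor\ \text{ in Family II}.
\]
The absolute constants are chosen in order: $c_0$ small, then $\eps_0$ small, then a large lower bound $n_0$ on $n$. Since $\eps^2n\ge n^{1/5}$, we may assume that $d$ exceeds any fixed constant. Put $D=10d$ and $J=Kd$.

\subsection{Construction Outline}
A vertex that could join either of two disjoint $k$-closed sets on its own would have degree at most $2k$. Assumption~\ref{as:deg} excludes such vertices, so any freedom of choice has to be collective. We build a memory with one stable bipartition for each $y\in\{\pm1\}^d$. Its stability margin is of order $n/\sqrt d$, which permits $d$ of order $\eps^{-2}$.

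The graph also encodes $J$ parity equations in $y$, with a hidden right-hand side $\theta$. With high probability, the graph is not $r$-robust when the equations have a solution, and it is $(r+\Delta)$-robust when $\theta$ is uniform. Telling these cases apart takes $\Omega(d)$ bits of information about $\theta$. In Family I, one bit costs $\eps^{-4}$ queries. In Family II, one bit costs $\eps^{-2}$ queries, but there are $\Theta(1/\eps)$ right-hand sides to examine.

\subsection{A Matrix with Many Stable States}
\begin{lemma}\label{lem:memory}
There are a matrix $H\in\{\pm1\}^{D\times KD}$, a number $\mu\in[K\sqrt D/2,K\sqrt D]$, and, for each $y\in\{\pm1\}^d$, vectors $\hat y\in\{\pm1\}^D$ and $\hat x\in\{\pm1\}^{KD}$ with $(\hat y_1,\dots,\hat y_d)=y$, such that the following holds. Call row $i$ \emph{frozen} if $\hat y_i$ does not depend on $y$, and column $j$ \emph{frozen} if $\hat x_j$ does not depend on $y$. Then for every $y$, every non-frozen row $i$, and every non-frozen column $j$,
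\[
0.8\mu\le \hat y_i(H\hat x)_i\le1.2\mu,\qquad \hat x_j(H^{\top}\hat y)_j\ge \sqrt D/K^2 .
\]
\end{lemma}
Note that rows $1,\dots,d$ are not frozen. All lemmas of this section are proved in Appendix~\ref{app:constr}.

\subsection{Parity Equations and Patterns}
\begin{lemma}\label{lem:triples}
There are triples $(e_1,e_2,e_3)\in[d]^3$, indexed by $e\in[J]$, with two properties. Every $a\in[d]$ occurs exactly $K$ times in each of the three positions. If $y$ is uniform in $\{\pm1\}^d$ and $\theta(y)_e=y_{e_1}y_{e_2}y_{e_3}$, then $\E\prod_{e\in S}\theta(y)_e=0$ for all $S\subseteq[J]$ with $1\le|S|\le\alpha d$.
\end{lemma}

Fix such triples. For $e\in[J]$ and $s\in\{\pm1\}^3$, consider the linear form $f\mapsto\sum_{\ell=1}^3s_\ell f_{e_\ell,\ell}$ on $\mathbb R^{d\times3}$. If none of these forms vanishes at $f$, the \emph{pattern} of $f$ is the set of pairs $(e,s)$ whose form is positive at $f$. A pattern contains exactly one of $(e,s)$ and $(e,-s)$. Let $\Pi$ be the set of patterns, and let $\pi_y$ be the pattern of $f_{a,\ell}=y_a$. For $\theta\in\{\pm1\}^J$ define
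\[
\chi(s)=-s_1s_2s_3,\qquad \score(\pi,\theta)=\frac1J\sum_{(e,s)\in\pi}\theta_e\chi(s).
\]

\begin{lemma}\label{lem:patterns}
We have $|\Pi|\le\exp(36d)$, and $\score(\pi_y,\theta(y))=2$ for every $y$. If $\theta$ is uniform, then $\max_{\pi\in\Pi}\score(\pi,\theta)\le1$ with probability at least $1-\exp(-d)$.
\end{lemma}

\subsection{Anchors and Monitors}
The vertex set consists of an \emph{interior} $W$ with $|W|\le k/2$ and two cliques $P$ and $Q$, called \emph{anchors}, whose sizes differ by at most one. Each anchor contains the following disjoint parts.
\begin{itemize}
\item A \emph{core} of $k$ vertices. The two cores are completely joined.
\item A set of $3k$ numbered \emph{pads}.
\item At most two \emph{monitors}. A monitor $(Z,g)$, where $Z\subseteq W$ and $0\le g\le|Z|$, is a set of $\Delta+1$ vertices. Each of them is joined to all of $Z$ and to $k-|Z|+g$ pads of the other anchor.
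\end{itemize}
Each anchor has more than $4.7k$ vertices, so these parts fit. The only further edges leaving an anchor join its pads to the interior.

\begin{lemma}\label{lem:anchors}
Suppose that every interior vertex has degree at least $2k+5\Delta$. Then Assumption~\ref{as:deg} holds, and so do the following statements.
\begin{enumerate}
\item[(a)] Let $(A,B)$ partition $V$, with $P\subseteq A$ and $Q\subseteq B$. Suppose that every interior vertex has at most $k$ neighbors in the other part, and every monitor $(Z,g)$ has at least $g$ vertices of $Z$ in its own part. Then $A$ and $B$ are $k$-closed.
\item[(b)] If $G$ is not $(r+\Delta)$-robust, it has disjoint $(k+\Delta)$-closed sets $A,B$ with $A\cap Q=B\cap P=\emptyset$. Moreover, $|A\cap Z|\ge g-\Delta$ for each monitor $(Z,g)$ in $P$, and $|B\cap Z|\ge g-\Delta$ for each monitor $(Z,g)$ in $Q$.
\end{enumerate}
\end{lemma}

\subsection{The Interior}
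Set
\[
\lambda=100\Delta,\qquad w=\lceil50\lambda/\mu\rceil,\qquad b=2\lfloor k/(200J)\rfloor,\qquad \gamma=20\Delta/(Jb).
\]
Let $b'=b/2$ in Family I and $b'=b$ in Family II. The interior is the disjoint union of four sets. Below, $\sigma\in\{\pm1\}$.
\begin{itemize}
\item $X$ consists of blocks $X_{j,\sigma,\ell}$ of size $w$, for $j\in[KD]$ and $\ell\in[3]$.
\item $Y$ consists of blocks $Y_{i,\sigma}$ of size $2Kb'$, for $d<i\le D$.
\item $T$ consists of \emph{test blocks} $T_{e,s}$ of size $b$, for $e\in[J]$ and $s\in\{\pm1\}^3$. Each test vertex has a \emph{kind}, either \emph{strict} or \emph{lenient}.
\item $R$ has at most $Jb$ vertices and is specified with the families.
\end{itemize}
Join $X_{j,\sigma,\ell}$ completely to $Y_{i,\sigma'}$ when $\sigma\sigma'=H_{ij}$, and completely to $T_{e,s}$ when $\sigma s_\ell=H_{e_\ell j}$. All other interior edges run between $R$ and $T$. The first $d$ rows of $H$ have no blocks in $Y$, because the test blocks take over their role.

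We record the sizes. Since $d\le\eps^{-2}\le n^{4/5}$, we have $\mu\le\lambda$ and $200J\le k$ for large $n$. Hence
\begin{equation}\label{eq:sizes}
50\lambda\le w\mu\le51\lambda,\qquad k/200\le Jb\le k/100,\qquad \gamma=\Theta(\eps).
\end{equation}
Also $|X|=6KDw\le612\lambda\sqrt D$ and $Kb'\ge k/(400d)$. As $\eps\sqrt d\le\sqrt{c_0}$, a small enough $c_0$ gives
\begin{equation}\label{eq:margin}
|X|\le k/20,\qquad Kb'\cdot\sqrt D/K^2\ge10\lambda .
\end{equation}
Finally $|Y|+|T|+|R|\le45Jb$, so $|W|\le k/2$, as required.

Let $p(v)=|\N_v\cap P|$ and $q(v)=|\N_v\cap Q|$. We prescribe these numbers as follows.
\begin{center}
\begin{tabular}{l|l|l}
vertex $v$ & $p(v)$ & $q(v)$\\ \hline
in $Y$, row not frozen & $k-|X|/4+4\lambda$ & $k-|X|/4+4\lambda$\\
in $X$, column not frozen & $k-|Y|/4-4Jb+2Jb'+4\lambda$ & $k-|Y|/4-2Jb'+4\lambda$\\
in $T$, strict & $k-|X|/4+4\lambda$ & $k-|X|/4-|R|/2+4\lambda$\\
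in $T$, lenient & $k-|X|/4+104\lambda$ & $k-|X|/4-|R|/2-96\lambda$\\
in $R$ & $k-2Jb-12\Delta$ & $k-2Jb+17\Delta$
\end{tabular}
\end{center}
All entries are integers between $k/3$ and $2k$. Except for the test vertices of Family I, they are attained exactly: after counting its neighbors in monitors, we join $v$ to an initial segment of the pads of each anchor.

A block of a frozen row or column is treated differently. It is joined to all pads of $P$ if its sign $\sigma$ equals the constant value of $\hat y_i$ or $\hat x_j$, and to all pads of $Q$ otherwise.

\subsection{Hiding the Right-Hand Side}
\subsubsection*{Family I}
Here $R=\emptyset$, and there is one hidden vector $\theta\in\{\pm1\}^J$. Independently, each vertex of $T_{e,s}$ is strict with probability $(1+\gamma\theta_e\chi(s))/2$ and lenient otherwise. Let
\[
L=2k-|X|/2+8\lambda,\qquad \eta=100\lambda/L=\Theta(\eps).
\]
For each $i\in[L]$ independently, a test vertex is joined to exactly one of the two pads numbered $i$. It takes the pad in $P$ with probability $1/2$ if it is strict, and with probability $1/2+\eta$ if it is lenient. The anchor $P$ has the monitor $(T,6Jb+15\Delta)$, and $Q$ has the monitor $(X,|X|/2)$.

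In the \emph{null} distribution, $\theta$ is uniform. In the \emph{planted} distribution, $\theta=\theta(y)$ for a uniform $y$.

\subsubsection*{Family II}
Here all test vertices are strict. The set $R$ consists of $M=\lfloor Jb/(4\Delta)\rfloor=\Theta(1/\eps)$ groups $R_1,\dots,R_M$ of size $4\Delta$. Group $R_h$ has its own hidden vector $\theta^h\in\{\pm1\}^J$.

Pair the vertices of $T_{e,s}$ with those of $T_{e,-s}$, which gives $4Jb$ pairs in all. Each $v\in R_h$ is joined, independently, to exactly one vertex of each pair. It takes the one in $T_{e,s}$ with probability $(1+\gamma\theta^h_e\chi(s))/2$. This is consistent because $\chi(-s)=-\chi(s)$. The anchor $P$ has the monitor $(R,4\Delta)$, and $Q$ has the monitors $(X,|X|/2)$ and $(R,|R|-4\Delta)$.

In the \emph{null} distribution, all $\theta^h$ are independent and uniform. In the distribution \emph{planted at $h$}, the single vector $\theta^h$ is replaced by $\theta(y)$ for an independent uniform $y$.

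\subsubsection*{Admissible Graphs}
A graph of either family is \emph{admissible} if:
\begin{enumerate}
\item[(i)] for all $z$, every union of $z$ test blocks contains $zb'\pm\lambda$ strict vertices;
\item[(ii)] every test vertex has $|R|/2\pm\lambda$ neighbors in $R$;
\item[(iii)] for every test vertex, $p(v)$ and $q(v)$ are within $\lambda$ of the prescribed values.
\end{enumerate}
For $\pi\in\Pi$, let $T(\pi)$ consist of all lenient vertices together with all blocks $T_{e,s}$ with $(e,s)\in\pi$.

\begin{lemma}\label{lem:interior}
In an admissible graph every interior vertex has degree at least $2k+5\Delta$, and the following statements hold.
\begin{enumerate}
\item[(a)] Let $y\in\{\pm1\}^d$, and let $R'\subseteq R$ with $|R'|\le4\Delta$. Let $A$ be the union of $P$, $R'$, $T(\pi_y)$, and all blocks $X_{j,\hat x_j,\ell}$ and $Y_{i,\hat y_i}$. Let $B=V\setminus A$. Then $|B\cap X|=|X|/2$, and every vertex of $X\cup Y\cup T$ has at most $k$ neighbors in the other part.
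\item[(b)] Any set $A$ as in Lemma~\ref{lem:anchors}(b) satisfies $A\cap T\subseteq T(\pi)$ for some $\pi\in\Pi$.
\end{enumerate}
\end{lemma}

\section{Lower Bound Analysis}\label{sec:analysis}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0,n_0>0$ with the following property. Let $n\ge n_0$, $1\le\Delta\le\eps_0n$, and $r=\lfloor n/10\rfloor+1$. Even if the input is promised to be undirected, every tester for Problem~\ref{prob}, in the worst case,
\begin{enumerate}
\item makes at least $c\,\Phi(n,\eps)$ queries;
\item touches at least $c\min\{n,\eps^{-4}\}$ vertices.
\end{enumerate}
\end{theorem}

The proof uses three lemmas, which are proved in Appendix~\ref{app:analysis}.

\subsubsection*{Robustness of the Instances}
\begin{lemma}\label{lem:gap}
In both families, each of the following events has probability at least $0.99$.
\begin{enumerate}
\item[(a)] A null graph satisfies Assumption~\ref{as:deg} and is $(r+\Delta)$-robust.
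\item[(b)] A planted graph satisfies Assumption~\ref{as:deg} and has a partition into two $k$-closed sets, so it is not $r$-robust. In Family II this holds for every choice of the planted group.
\end{enumerate}
\end{lemma}

\subsubsection*{Information Needed}
Fix a tester. Its \emph{transcript} consists of its random choices and the answers it receives. In Family II, fix also a group $h$, write $\theta=\theta^h$, and let the other hidden vectors be uniform. In either family, let $\cL_\theta$ be the law of the transcript given $\theta$. The construction also makes sense for $\theta=0$, which defines a reference law $\cL_0$. Put
\[
\mathcal I=2^{-J}\sum_{\theta\in\{\pm1\}^J}\KL(\cL_\theta\,\|\,\cL_0).
\]

\begin{lemma}\label{lem:needed}
There is an absolute constant $c_1>0$ such that, if $\mathcal I\le c_1d$, the null and planted transcripts are within total variation distance $1/10$.
\end{lemma}

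\subsubsection*{Information Obtained}
\begin{lemma}\label{lem:obtained}
Suppose that the tester makes at most $\nu$ queries and touches at most $\nu'$ vertices. In Family I, $\mathcal I\le6\gamma^2\eta^2\nu$ and $\mathcal I\le\gamma^2\nu'$. In Family II, $\mathcal I\le\gamma^2\nu/M$ for some choice of $h$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $\Delta\ge n^{3/5}$. By Lemma~\ref{lem:gap}, a tester accepts a null graph with probability at least $0.66$ and a planted graph with probability at most $0.35$. Lemma~\ref{lem:needed} then gives $\mathcal I>c_1d$ in Family I, and also in Family II for every $h$.

Recall that $\gamma$, $\eta$, and $1/M$ are all $\Theta(\eps)$. Lemma~\ref{lem:obtained} applied to Family I yields
\[
\nu=\Omega(d\eps^{-4})=\Omega(\min\{\eps^{-6},n\eps^{-2}\}),\qquad \nu'=\Omega(d\eps^{-2})=\Omega(\min\{\eps^{-4},n\}).
\]
Applied to Family II, it yields $\nu=\Omega(Md\eps^{-2})=\Omega(\eps^{-5})$. The two bounds on $\nu$ together give $\nu=\Omega(\Phi(n,\eps))$.

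Now let $\Delta<n^{3/5}$, and put $\Delta'=\lceil n^{3/5}\rceil$. A tester for $(r,\Delta)$ is also a tester for $(r,\Delta')$, since increasing $\Delta$ only strengthens the promises. The first case gives $\nu=\Omega((n/\Delta')^5)=\Omega(n^2)$ and $\nu'=\Omega(n)$.
\end{proof}

\section{A Nearly Matching Algorithm}\label{sec:alg}
The algorithm represents each candidate set implicitly, through a sample of \emph{seeds}. It checks the candidates at a sample of \emph{checkers}. Deciding whether a vertex belongs to a candidate is expensive, so all checkers sample their potential in-neighbors from one common \emph{pool}. Let
\[
\rho=r/n,\quad \kappa=\eps/100,\quad t=\lceil\kappa^{-2}\ln(1/\kappa)\rceil,\quad t_1=\lceil2t/\kappa\rceil,\quad t_2=\lceil t/\kappa^2\rceil .
\]
All samples are uniform, independent, drawn with replacement, and counted with multiplicity.
\begin{enumerate}
\item From $V$, draw seeds $u_1,\dots,u_t$, then $t_1$ checkers, and a pool of $t_2$ vertices. For each checker, draw a private list of $t$ entries from the pool.
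\item For each checker and each pool vertex, query which seeds are its in-neighbors. For each checker, also query which entries of its list are its in-neighbors. Do not repeat a query.
\item For $I\subseteq[t]$, let $S_I=\{v:|\{a\in I:u_a\in\N_v\}|\le(\rho+\kappa)t\}$. The \emph{candidates} are the sets $S_I\setminus S_{I'}$ for $I,I'\subseteq[t]$. Step 2 determines which checkers and pool vertices they contain.
\item A checker $v$ \emph{objects} to a candidate $S$ if $v\in S$ and more than a fraction $\rho+\eps/2$ of its list lies in $\N_v\setminus S$. The candidate \emph{passes} if it contains at least $45\kappa t_1$ checkers and at most $6\kappa t_1$ checkers object to it.
\item Reject if both $S_I\setminus S_{I'}$ and $S_{I'}\setminus S_I$ pass for some $I,I'$. Otherwise accept.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For all $r\ge1$ and $1\le\Delta\le n$, this non-adaptive algorithm solves Problem~\ref{prob}. It makes $O(\Phi(n,\eps)\ln^2(2/\eps))$ queries and touches $O(\min\{n,\eps^{-4}\ln(2/\eps)\})$ vertices. If sampling, queries, and operations on vertex labels have unit cost, it runs in time $\exp(O(\eps^{-2}\ln(2/\eps)))$.
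\end{theorem}
The proof is in Appendix~\ref{app:alg}.

\section{Discussion}\label{sec:disc}
\subsection{One-Sided Error}
The algorithm of~\cite{YWHPJ22} never rejects an $(r+\Delta)$-robust input, while ours may do so with small probability. On dense digraphs, this concession is necessary for any saving in queries.

\begin{proposition}
Let $n$ be large, $r=\lfloor n/10\rfloor+1$, and $1\le\Delta\le n/100$. Suppose that a tester never rejects an $(r+\Delta)$-robust digraph satisfying Assumption~\ref{as:deg}. Then it makes at least $n^2/10$ queries in the worst case.
\end{proposition}
\begin{proof}
Take a rejecting run on the disjoint union of two cliques of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Turn every unqueried ordered pair into an edge. The new digraph satisfies Assumption~\ref{as:deg} and is rejected by the same run. It therefore has disjoint $(r+\Delta-1)$-closed sets $A$ and $B$.

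All in-degrees are at least $n/2-2$, and $r+\Delta-1\le0.11n$, so $|A|,|B|\ge0.38n$. Each vertex of $A$ thus lacks edges from at least $0.27n$ vertices of $B$. All these pairs were queried, and $0.38\cdot0.27>0.1$.
\end{proof}

\subsection{Cuts of Bounded Degree}
In a planted graph, the two closed sets cover all vertices. Theorem~\ref{thm:lower} therefore also holds for distinguishing undirected graphs that have a cut with at most $k$ crossing edges per vertex from those that have no cut with at most $k+\Delta$. Such cuts are studied in~\cite{GS19}.

\subsection{Limitations of the Results}
The lower bound is proved for one value of $r$, linear in $n$, and testing may be cheaper when $r=o(n)$. It covers adjacency queries only, and not degree or neighbor queries. Its constants are far too small to matter for networks of practical size. Finally, it counts queries, so it does not address whether the running time must be exponential in a power of $1/\eps$.

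\section{Conclusion and Future Work}\label{sec:concl}
Under the minimum in-degree assumption, for small $\eps$ and worst-case $r$, approximately testing $r$-robustness takes $\Phi(n,\eps)$ adjacency queries, up to a factor $O(\ln^2(1/\eps))$. For large $n$ this is $\eps^{-6}$ queries on $\eps^{-4}$ vertices, which exceeds the cost of estimating the maximum cut by at least a factor of order $\eps^{-2}$ in both measures. It remains open to remove the logarithmic gap and to find the dependence on $r/n$.

\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}
\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Standard Inequalities}
We use the following facts.
\begin{enumerate}
\item[(F1)] (Hoeffding~\cite{Hoe63}.) A sum of at most $z$ independent variables, each confined to an interval of length $a$, exceeds its mean by $x>0$ or more with probability at most $\exp(-2x^2/(za^2))$. The same bound holds for the lower tail.
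\item[(F2)] Let $Z$ be a sum of independent Bernoulli variables. Each of the events $Z\ge2\E Z+x$ and $Z\le\E Z/2-x$ has probability at most $\exp(-x)$. This is Markov's inequality applied to $\exp(\pm Z)$.
\item[(F3)] For real $0<\beta\le z$, we have $\sum_{i\le\beta}\binom zi\le(3z/\beta)^\beta$. A subset of $\{\pm1\}^z$ with more than $\sum_{i<d}\binom zi$ elements takes all $2^d$ values on some $d$ coordinates (Sauer--Shelah; see~\cite{Sau72}). Any $z$ hyperplanes cut $\mathbb R^{a}$ into at most $\sum_{i\le a}\binom zi$ open regions.
\item[(F4)] A sum $S$ of $D$ independent uniform signs satisfies $\sqrt D/2\le\E|S|\le\sqrt D$. It takes each value with probability at most $1/\sqrt D$.
\item[(F5)] The divergence of Bernoulli$(x)$ from Bernoulli$(x')$ lies between $2(x-x')^2$ and $(x-x')^2/(x'(1-x'))$. We also use the chain rule and the data processing inequality~\cite{CT06}.
\end{enumerate}

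\subsection{Proofs from Section~\ref{sec:constr}}\label{app:constr}
\begin{proof}[Proof of Lemma~\ref{lem:memory}]
Let $\mu=K\,\E|S|$, with $S$ as in (F4). For $u\in\{\pm1\}^D$, put $x(u)=\mathrm{sign}(H^\top u)$, where $\mathrm{sign}(0)=1$. Call row $i$ \emph{bad for $u$} if $|u_i(Hx(u))_i-\mu|>\mu/5$. Call column $j$ \emph{bad for $u$} if $|(H^\top u)_j|<\sqrt D/K^2$.

Fix $u$, and let $H$ be uniformly random. The sum $u_i(Hx(u))_i=\sum_ju_iH_{ij}x(u)_j$ has $KD$ independent terms in $\{\pm1\}$. Since $\sum_iu_iH_{ij}x(u)_j=|(H^\top u)_j|$, symmetry among the rows shows that each term has mean $\E|S|/D$. The sum therefore has mean $\mu$ and variance at most $KD$. By Chebyshev's inequality, a row is bad with probability at most $25KD/\mu^2\le100/K$. By (F4), a column is bad with probability at most $K^{-2}+D^{-1/2}\le2K^{-2}$.

The expected number of bad rows and columns is thus at most $102D/K$. Hence we can fix $H$ so that at least half of the vectors $u$ have at most $\beta=204D/K$ bad rows and columns.

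The \emph{signature} of such a vector $u$ records its bad rows $i$ with the values $u_i$, and its bad columns $j$ with the values $x(u)_j$. By (F3), the number of signatures is at most
\[
\big(6(K+1)D/\beta\big)^\beta\le K^{2\beta}\le2^{D/4}.
\]
So at least $2^{3D/4-1}\ge32^d$ vectors share one signature. Since $\sum_{i\le d}\binom Di\le30^d$, these vectors take all $2^d$ values on some $d$ coordinates. Permute the rows so that these coordinates come first.

For each $y$, choose a vector $\hat y$ of this signature that extends $y$, and put $\hat x=x(\hat y)$. Every row or column recorded in the signature is frozen. A non-frozen row or column is therefore not bad for any $\hat y$, which gives both inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:triples}]
This is the usual expansion argument, as in~\cite{BOT02}. Choose the three maps $e\mapsto e_\ell$ independently and uniformly among the $K$-to-one maps from $[J]$ to $[d]$.

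Suppose that $|S|=z$ and $\E\prod_{e\in S}\theta(y)_e\ne0$. Then every element of $[d]$ occurs an even number of times among the $3z$ entries of the triples in $S$. These entries therefore lie in a set of size $\lfloor3z/2\rfloor$. For a fixed such set, this has probability at most $(3z/(2d))^{3z}$. By (F3), for $z\le\alpha d$, the probability that some $S$ of size $z$ fails is at most
\[
\Big(\frac{3Kd}z\Big)^z\Big(\frac{2d}z\Big)^{3z/2}\Big(\frac{3z}{2d}\Big)^{3z}\le\big(30K\sqrt{z/d}\big)^z\le3^{-z}.
\]
The sum over $z\ge1$ is less than one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
Patterns correspond to the regions of at most $4J$ hyperplanes in $\mathbb R^{3d}$. By (F3), $|\Pi|\le(4K)^{3d}\le\exp(36d)$.

For each $e$, the pattern $\pi_y$ contains $s=(y_{e_1},y_{e_2},y_{e_3})$ and the three vectors that differ from it in one place. The first has $\chi(s)=-\theta(y)_e$, and the other three have $\chi(s)=\theta(y)_e$. Hence $\score(\pi_y,\theta(y))=2$.

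For fixed $\pi$ and uniform $\theta$, the quantity $J\cdot\score(\pi,\theta)$ is a sum of $J$ independent centered variables in $[-4,4]$. By (F1), it exceeds $J$ with probability at most $\exp(-J/32)=\exp(-1024d)$. A union bound over $\Pi$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
Anchor vertices have degree at least $4k$, and $4k\ge2k+5\Delta>2r+\Delta$. So Assumption~\ref{as:deg} holds.

(a) We count neighbors in the other part. A core vertex has exactly $k$. A monitor vertex has at most $(|Z|-g)+(k-|Z|+g)=k$. A pad has at most $|W|+2(\Delta+1)\le k$. The remaining anchor vertices have none.

(b) Take disjoint $(k+\Delta)$-closed sets $A$ and $B$. An interior vertex has more than $2k-|W|>k+\Delta$ neighbors in $P\cup Q$, so both sets meet $P\cup Q$. A $(k+\Delta)$-closed set that meets an anchor contains all but at most $k+\Delta$ of its vertices, and hence more than half of them. Thus $A$ and $B$ cannot meet the same anchor. After renaming, $A$ meets only $P$ and $B$ meets only $Q$.

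Suppose that $A$ misses all $\Delta+1$ vertices of a monitor $(Z,g)$ in $P$. Each core vertex of $P$ is adjacent to these vertices and to the $k$ core vertices of $Q$, so it is not in $A$. A vertex of $A\cap P$ then has $k+\Delta+1$ neighbors outside $A$, namely the core of $P$ and the monitor. This is a contradiction.

So some vertex of the monitor lies in $A$. This gives $|Z\setminus A|+k-|Z|+g\le k+\Delta$, that is, $|A\cap Z|\ge g-\Delta$. The argument for $Q$ is the same.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interior}]
A vertex of $Y\cup T$ has $|X|/2$ neighbors in $X$. A vertex of $X$ has $|Y|/2+4Jb$ interior neighbors, and a vertex of $R$ has $4Jb$. By the table and admissibility, the degrees are as follows: $2k+8\lambda$ in non-frozen blocks of $X\cup Y$, at least $3k$ in frozen blocks, at least $2k+5\lambda$ in $T$, and $2k+5\Delta$ in $R$.

(a) Clearly $|B\cap X|=|X|/2$. A frozen block lies on the same side as the pads joined to it, so its vertices have at most $|W|+\Delta+1\le k$ neighbors in the other part. Three cases remain.

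\emph{A vertex of a non-frozen block $Y_{i,\sigma}$.} It has $|X|/4+\varphi$ neighbors in $A\cap X$ and $|X|/4-\varphi$ in $B\cap X$, where $\varphi=\frac{3w}2\sigma(H\hat x)_i$. By Lemma~\ref{lem:memory} and~\eqref{eq:sizes}, $\varphi\ge10\lambda$ if the vertex is in $A$, and $\varphi\le-10\lambda$ if it is in $B$. It therefore has $k+4\lambda-|\varphi|\le k$ neighbors in the other part.

\emph{A vertex of $T_{e,s}$.} It has $|X|/4+\varphi$ neighbors in $A\cap X$ and $|X|/4-\varphi$ in $B\cap X$, where now
\[
\varphi=\frac w2\sum_{\ell=1}^3s_\ell(H\hat x)_{e_\ell}.
\]
The $\ell$th summand has sign $s_\ell y_{e_\ell}$ and absolute value in $[0.8\mu,1.2\mu]$. Hence $\varphi>0$ exactly when $(e,s)\in\pi_y$, and
\[
10\lambda\le0.2w\mu\le|\varphi|\le1.8w\mu\le92\lambda .
\]
By (ii), (iii), and $|R'|\le\lambda$, a strict vertex has at most $k+6\lambda-|\varphi|\le k$ neighbors in the other part. A lenient vertex lies in $A$ and has at most $k-94\lambda-\varphi\le k$ neighbors in $B$.

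\emph{A vertex of a non-frozen block $X_{j,\sigma,\ell}$.} Its number of neighbors in $B\cap Y$ is
\[
|Y|/4-\sigma Kb'\sum_{i>d}H_{ij}\hat y_i .
\]
For each $e$, it is joined to the four blocks $T_{e,s}$ with $s_\ell=\sigma H_{e_\ell j}$. One of these lies outside $\pi_y$ if $s_\ell=y_{e_\ell}$, and three do otherwise. By (i) and the regularity in Lemma~\ref{lem:triples}, its number of neighbors in $B\cap T$ is
\[
b'\sum_{e\in[J]}\big(2-\sigma H_{e_\ell j}y_{e_\ell}\big)\pm\lambda=2Jb'-\sigma Kb'\sum_{i\le d}H_{ij}y_i\pm\lambda .
\]
Put $\varphi=\sigma Kb'(H^\top\hat y)_j$. The vertex has $|Y|/4+2Jb'-\varphi\pm\lambda$ interior neighbors in $B$, and hence $|Y|/4+4Jb-2Jb'+\varphi\pm\lambda$ in $A$. By Lemma~\ref{lem:memory} and~\eqref{eq:margin}, $\varphi\ge10\lambda$ if the vertex is in $A$, and $\varphi\le-10\lambda$ if it is in $B$. It therefore has at most $k+5\lambda-|\varphi|\le k$ neighbors in the other part.

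(b) The monitors in $Q$ give $|A\cap X|\le|X|/2+\Delta$ and $|A\cap R|\le5\Delta\le\lambda$. Let $\Gamma_{e,s}$ be the common neighborhood of $T_{e,s}$ in $X$. The sets $\Gamma_{e,s}$ and $\Gamma_{e,-s}$ split $X$ into two halves.

Suppose that $A$ contains a strict vertex $v\in T_{e,s}$. It has at least $|R|/2-2\lambda$ neighbors in $R\setminus A$, and at least $k-|X|/4-|R|/2+3\lambda$ neighbors in $Q$. Since $A$ is $(k+\Delta)$-closed and misses $Q$, we get $|\Gamma_{e,s}\setminus A|\le|X|/4-\lambda+\Delta$. Therefore
\[
|\Gamma_{e,s}\cap A|\ge|X|/4+\lambda-\Delta>|A\cap X|/2 .
\]
Define $f_{a,\ell}=\sum_{j,\sigma}\sigma H_{aj}\,|A\cap X_{j,\sigma,\ell}|$. Then
\[
\sum_\ell s_\ell f_{e_\ell,\ell}=|\Gamma_{e,s}\cap A|-|\Gamma_{e,-s}\cap A|>0 .
\]
Perturb $f$ so that no form vanishes and all positive forms stay positive. The pattern $\pi$ of the perturbed vector contains every $(e,s)$ whose block has a strict vertex in $A$. Thus $A\cap T\subseteq T(\pi)$.
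\end{proof}

\subsection{Proofs from Section~\ref{sec:analysis}}\label{app:analysis}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Put $\xi=\Delta^2/n\ge n^{1/5}$. By (F1), a sum of at most $n$ independent Bernoulli variables is within $\Delta$ of its mean, except with probability $2\exp(-2\xi)$. All means below are conditional on the hidden vectors. Each failure probability below can be made arbitrarily small by the choice of $\eps_0$ and $n_0$.

\emph{Family I.} For small $c_0$ we have $8J\le\xi$. Except with probability $2(2^{8J}+n)\exp(-2\xi)$, two things hold. In every union of test blocks, the number of strict vertices is within $\Delta$ of its mean. For every test vertex, the number of adjacent pads in each anchor is within $\Delta$ of its mean given the kind of the vertex.

The mean for a union of $z$ blocks is within $4\gamma Jb=80\Delta$ of $zb'$, so (i) holds. The mean pad counts equal the prescribed values of $p(v)$ and $q(v)$, and the monitor adds only $\Delta+1$ neighbors, so (iii) holds. Condition (ii) is trivial. Hence the graph is admissible, and it satisfies Assumption~\ref{as:deg}.

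The set $T\setminus T(\pi)$ consists of the strict vertices in the $4J$ blocks outside $\pi$. Since $\sum_s\chi(s)=0$, for every $\pi\in\Pi$ we get
\[
|T(\pi)|=8Jb-\sum_{(e,s)\notin\pi}\frac b2\big(1+\gamma\theta_e\chi(s)\big)\pm\Delta=6Jb+10\Delta\cdot\score(\pi,\theta)\pm\Delta .
\]

In the planted case, $|T(\pi_y)|\ge6Jb+19\Delta$ by Lemma~\ref{lem:patterns}. The partition of Lemma~\ref{lem:interior}(a) then meets the conditions of Lemma~\ref{lem:anchors}(a).

In the null case, except with further probability $\exp(-d)$, we have $|T(\pi)|\le6Jb+11\Delta$ for all $\pi$. If the graph were not $(r+\Delta)$-robust, Lemmas~\ref{lem:anchors}(b) and~\ref{lem:interior}(b) would give a pattern with $|T(\pi)|\ge6Jb+14\Delta$. So it is $(r+\Delta)$-robust.

\emph{Family II.} Conditions (i) and (iii) hold exactly. For a test vertex, the mean number of neighbors in $R$ is within $\gamma|R|/2\le10\Delta$ of $|R|/2$. So the graph is admissible, and satisfies Assumption~\ref{as:deg}, except with probability $2n\exp(-2\xi)$. Except with probability $M\exp(-d)$, every uniformly drawn $\theta^h$ has score at most $1$ on all patterns.

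For $v\in R_h$ and $\pi\in\Pi$, the count $C(v,\pi)=|\N_v\cap T(\pi)|$ is a sum of $4Jb$ independent Bernoulli variables. Its mean is
\[
2Jb+10\Delta\cdot\score(\pi,\theta^h).
\]
Given the hidden vectors and $\pi$, these counts are independent for distinct $v$.

Suppose that group $h$ is planted. Except with probability $2n\exp(-2\xi)$, we have $C(v,\pi_y)\ge2Jb+19\Delta$ on $R_h$ and $C(v,\pi_y)\le2Jb+11\Delta$ on $R\setminus R_h$. Take the partition of Lemma~\ref{lem:interior}(a) with $R'=R_h$. A vertex of $R_h$ has $4Jb-C(v,\pi_y)+q(v)\le k$ neighbors in $B$. Any other vertex of $R$ has $C(v,\pi_y)+p(v)\le k$ neighbors in $A$. The conditions for all three monitors hold, so Lemma~\ref{lem:anchors}(a) applies.

In the null case, suppose that the graph is admissible but not $(r+\Delta)$-robust. Take $A$ and $\pi$ from Lemmas~\ref{lem:anchors}(b) and~\ref{lem:interior}(b). The monitor in $P$ gives $|A\cap R|\ge3\Delta$. Every $v\in A\cap R$ satisfies $4Jb-C(v,\pi)+q(v)\le k+\Delta$, that is, $C(v,\pi)\ge2Jb+16\Delta$. When all scores are at most $1$, this exceeds the mean by more than $\Delta$.

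The probability that, for some pattern, some $\Delta$ vertices all deviate this much is at most
\[
|\Pi|\,n^{\Delta}\exp(-2\xi\Delta)\le\exp(36d-\xi\Delta)\le\exp(-\eps^{-2}/2).
\]
Here we used $\ln n\le\xi$, $c_0\le1/72$, and $\xi\Delta=\Delta^3/n\ge\eps^{-2}$. The last inequality is exactly the condition $\Delta\ge n^{3/5}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:needed}]
We may regard the tester as a random choice among finitely many decision trees, so there are finitely many transcripts. Split the randomness into classes. For $e\in[J]$, class $e$ consists of the adjacencies between $\bigcup_sT_{e,s}$ and the pads in Family I, or between $\bigcup_sT_{e,s}$ and $R_h$ in Family II. Class $0$ consists of all other adjacencies and the choice of tree.

Given $\theta$, the classes are independent. The law of class $e$ depends only on $\theta_e$, and the law of class $0$ does not depend on $\theta$. A transcript $\omega$ occurs exactly when its tree is chosen and the graph agrees with its answers. Hence $\cL_\theta(\omega)$ is a product of a factor independent of $\theta$ and one nonnegative factor for each $\theta_e$.

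Let $\cL_{\rm null}$ and $\cL_{\rm pl}$ be the null and planted laws of the transcript. For $\cL_{\rm null}(\omega)>0$, normalizing each factor gives
\[
\cL_\theta(\omega)=\cL_{\rm null}(\omega)\prod_{e\in[J]}\big(1+\theta_e\beta_e(\omega)\big),\qquad \beta_e(\omega)\in[-1,1].
\]
Under the null distribution, the coordinates of $\theta$ are thus independent given $\omega$, with means $\beta_e(\omega)$. By (F5), the mutual information between $\theta$ and $\omega$ is at least $\frac12\E_{\rm null}\sum_e\beta_e^2$. It also equals $\mathcal I-\KL(\cL_{\rm null}\|\cL_0)$, which is at most $\mathcal I$.

Put $\Lambda(\omega)=\sum_e|\beta_e(\omega)|$. The Cauchy--Schwarz inequality gives $\E_{\rm null}\Lambda\le\sqrt{2J\mathcal I}\le d\sqrt{2Kc_1}$. Choose $c_1$ so that $\sqrt{2Kc_1}=\alpha/120$. By Markov's inequality, $\Lambda\le\alpha d/6$ with null probability at least $19/20$.

For such a transcript, expand the product and average over $\theta=\theta(y)$. By Lemma~\ref{lem:triples}, the terms of degree between $1$ and $\alpha d$ vanish. The terms of degree $z$ have total absolute value at most $\Lambda^z/z!\le(3\Lambda/z)^z$. Therefore
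\[
\frac{\cL_{\rm pl}(\omega)}{\cL_{\rm null}(\omega)}\ge1-\sum_{z>\alpha d}2^{-z}\ge\frac{19}{20}
\]
for large $d$. The total variation distance equals $\sum_\omega\max\{0,\cL_{\rm null}(\omega)-\cL_{\rm pl}(\omega)\}$, so it is at most $1/20+1/20$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:obtained}]
We apply the chain rule to $\KL(\cL_\theta\|\cL_0)$, one query at a time. Queries in class $0$ contribute nothing, and neither do queries whose answers follow from earlier ones. We may assume that $\gamma,\eta\le1/4$.

\emph{Family I, queries.} Any other query reveals a new pad choice of a test vertex $v\in T_{e,s}$. Distinct test vertices are independent given $\theta$. So, given the earlier answers, the odds that $v$ is lenient are
\[
\frac{1-\gamma\theta_e\chi(s)}{1+\gamma\theta_e\chi(s)}
\]
times a likelihood ratio that does not depend on $\theta$. Replacing $\theta$ by $0$ changes the logarithm of these odds by at most $4\gamma$. The logistic function is $\frac14$-Lipschitz, so the conditional probability $\zeta$ that $v$ is lenient changes by at most $\gamma$.

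The new choice is the pad in $P$ with conditional probability $1/2+\eta\zeta\in[1/2,3/4]$. This probability changes by at most $\gamma\eta$. By (F5), the query contributes at most $6\gamma^2\eta^2$, and hence $\mathcal I\le6\gamma^2\eta^2\nu$.

\emph{Family I, vertices.} Enlarge the transcript by revealing the kind of each test vertex just before it is first touched. By (F5), each revealed kind contributes at most $\gamma^2$. Given the revealed kinds, the conditional laws of the answers do not depend on $\theta$. Data processing gives $\mathcal I\le\gamma^2\nu'$.

\emph{Family II.} Let $\nu_h$ be the number of queries between $R_h$ and $T$. Each of them contributes at most $\gamma^2$, and no other query contributes. Averaging over uniform $\theta^h$ gives $\mathcal I\le\gamma^2\,\E_{\rm null}\nu_h$. The null distribution does not depend on $h$, and $\sum_h\nu_h\le\nu$. So $\E_{\rm null}\nu_h\le\nu/M$ for some $h$.
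\end{proof}

\subsection{Proof from Section~\ref{sec:alg}}\label{app:alg}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\out(v,S)=|\N_v\setminus S|/n$. Fix the seeds, and with them the at most $4^t$ candidates. For a candidate $S$, put
\[
F_1(S)=\{v\in S:\out(v,S)>\rho+\eps/4\},\qquad F_2(S)=\{v\in S:\out(v,S)>\rho+3\eps/4\}.
\]
Consider the following events, each required for all candidates $S$.
\begin{enumerate}
\item[(E1)] For $F\in\{S,F_1(S),F_2(S)\}$, the fraction of checkers in $F$ lies between $|F|/(2n)-\kappa$ and $2|F|/n+\kappa$.
\item[(E2)] For each checker $v$, the fraction of the pool in $\N_v\setminus S$ is $\out(v,S)\pm\kappa$.
\item[(E3)] For all but at most $3\kappa t_1$ checkers $v$, the fraction of the list of $v$ in $\N_v\setminus S$ is within $\kappa$ of the fraction of the pool in $\N_v\setminus S$.
\end{enumerate}
By (F2), (E1) fails with probability at most $6\cdot4^t\exp(-2t)$. By (F1), (E2) fails with probability at most $2t_14^t\exp(-2t)$. Given the checkers and the pool, the lists are independent, and each is inaccurate for $S$ with probability at most $2\exp(-2\kappa^2t)\le2\kappa^2\le\kappa$. By (F2), (E3) fails with probability at most $4^t\exp(-2t)$. Since $t\ge10^4$ and $t_1\le t^2$, all three events hold with probability at least $0.99$. Assume that they do.

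\emph{Robust inputs are accepted.} Suppose that $S$ passes. By (E1), $|S|\ge22\kappa n$. By (E2) and (E3), all but at most $3\kappa t_1$ of the checkers in $F_2(S)$ object. So at most $9\kappa t_1$ checkers lie in $F_2(S)$, and (E1) gives $|F_2(S)|\le20\kappa n$.

The set $S'=S\setminus F_2(S)$ is therefore nonempty. Each $v\in S'$ has $\out(v,S')\le\rho+3\eps/4+20\kappa<\rho+\eps$, so $S'$ is not $(r+\Delta)$-reachable. The two candidates in Step 5 are disjoint. Hence a rejection implies that $G$ is not $(r+\Delta)$-robust.

\emph{Non-robust inputs are rejected.} This part adapts the analysis of the sample in~\cite{YWHPJ22}. Let $A$ and $B$ be disjoint $(r-1)$-closed sets, and take $I=\{a:u_a\notin A\}$ and $I'=\{a:u_a\notin B\}$. Let $Z$ be the set of vertices $v$ for which the fraction of seeds in $\N_v\setminus A$ or in $\N_v\setminus B$ differs from its mean by more than $\kappa$. By (F1), $\E|Z|\le4\kappa^2n$. So $|Z|\le\kappa n$, except with probability $4\kappa\le0.04$. Assume this as well.

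For $v\notin Z$, membership in $A$ implies $v\in S_I$, and $v\in S_I$ implies $\out(v,A)\le\rho+2\kappa$. The same holds for $B$ and $I'$. No $v\notin Z$ lies in both $S_I$ and $S_{I'}$, since its in-degree would be at most $(2\rho+4\kappa)n<2r+\Delta$. Hence $S=S_I\setminus S_{I'}$ contains $A\setminus Z$. Each $v\in S\setminus Z$ then has $\out(v,S)\le\rho+3\kappa$, so $F_1(S)\subseteq Z$.

Assumption~\ref{as:deg} gives $|A|>\Delta$, so $|S|\ge99\kappa n$. By (E1), $S$ contains at least $48\kappa t_1$ checkers, and $F_1(S)$ contains at most $3\kappa t_1$. An objecting checker either lies in $F_1(S)$ or is one of the exceptions in (E3). So at most $6\kappa t_1$ checkers object, and $S$ passes. By symmetry, $S_{I'}\setminus S_I$ passes too. The algorithm therefore rejects with probability at least $0.95$.

\emph{Complexity.} The number of distinct queries is at most $n^2$, and also at most
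\[
t\min\{n,t_1+t_2\}+t\,t_1=O\Big(\big(\min\{n\eps^{-2},\eps^{-6}\}+\eps^{-5}\big)\ln^2(2/\eps)\Big).
\]
Since $\eps^{-5}\le\eps^{-6}$, it is $O(\Phi(n,\eps)\ln^2(2/\eps))$. At most $\min\{n,t+t_1+t_2\}$ vertices are touched. The running time is $4^t$ times a polynomial in $t$.
\end{proof}

\end{document}
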